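# Near-Optimal Pseudo-Contractive Denoisers Give Non-Expansive Ones at Higher Noise Levels, but Not Always Convex Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for plug-and-play methods require a constrained denoiser. Experiments suggest that pseudo-contractiveness costs almost no accuracy, whereas non-expansiveness costs more than 1 dB. This paper asks whether the constraints themselves can cause such a gap. We consider white Gaussian noise, any dimension, and any prior with finite second moment. A Lipschitz pseudo-contractive denoiser for noise level $\sigma/\sqrt2$ is converted into a non-expansive denoiser for level $\sigma$, and the excess over the minimum mean squared error (MMSE) grows by a factor of at most four. The factor is sharp, and no bound of this form holds at a single noise level. If pseudo-contractive denoisers have vanishing excess per pixel at every level in $(0,\sigma_{\max}]$, then so do firmly non-expansive ones. Convex regularization behaves differently. We construct high-dimensional priors for which firmly non-expansive denoisers are nearly optimal at all these levels, while every proximal operator of a convex function has almost twice the MMSE. The worst case is determined exactly. When the MMSE is a fraction $\rho$ of the noise energy and the pseudo-contractive excess tends to zero, convex regularizers attain the fraction $2\rho-\rho^2$, and in general no less.

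## 1. Introduction

A linear inverse problem asks for an image $u$ given data $f=Ku+\text{noise}$. The variational method computes
$$\hat u=\arg\min_u F(u)+G(u;f),$$
with a regularizer $F$ and a fidelity term $G$. Splitting algorithms can access $F$ through the map
$$\mathrm{Prox}_F(y)=\arg\min_x F(x)+\tfrac12\|x-y\|^2 .$$
Plug-and-play (PnP) methods [2] put a trained Gaussian denoiser $D$ in its place. Their convergence proofs use two kinds of assumptions on $D$.

The first kind asks for a potential. Sreehari et al. [3] require $D=\mathrm{Prox}_F$ with $F$ convex, and Cohen et al. [4] train gradients of convex networks. Hurault et al. [5] and Wei et al. [6] keep a symmetric Jacobian but allow weakly convex $F$. Symmetry looks harmless, since the MMSE denoiser has it.

The second kind confines the Jacobian to a region. Examples are averaged denoisers [7], contractive residuals [8], and firmly non-expansive denoisers [9]. Wei, Chen and Li [1] enlarged the unit disk to a half-plane by requiring only that $D$ be pseudo-contractive. They trained on the noise range $[0,60]$. At the tested levels, their pseudo-contractive network stays within 0.11 dB of the unconstrained one, while their non-expansive network loses 1.2 to 1.6 dB. They attribute the difference to the size of the region.

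This raises a basic question. *Can pseudo-contractiveness be nearly free when the stronger constraints are not?*

The answer is known when it is exactly free. The MMSE denoiser is pseudo-contractive precisely when the noisy density is log-concave. It is then a convex proximal operator, by the Baillon–Haddad theorem [10]. This persists at higher noise levels by Prékopa's theorem [11]; see also [12]. For priors with independent coordinates, Celentano and Montanari [13] relate the optimality of convex penalties to the same condition. Feng et al. [14] describe the best monotone approximation of a score in one dimension. These results do not settle the approximate question for general priors. A small excess risk constrains the denoiser only on typical noisy images, and in high dimension these form a thin set.

**Contributions.** We answer the question for ranges of noise levels $(0,\sigma_{\max}]$, assuming white Gaussian noise and a prior with finite second moment.

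- We give an explicit construction, independent of the prior, that shrinks the Jacobian region of a Lipschitz pseudo-contractive denoiser while raising its noise level. The excess risk grows by a sharp factor that does not depend on the dimension. Hence the classes from firmly non-expansive to pseudo-contractive are either all asymptotically lossless on the range, or none is.
- We show that the change of noise level is necessary for such a linear bound.
- We show that convex regularizers can lose almost 3 dB even when firmly non-expansive denoisers lose almost nothing, and we determine their worst-case loss in this regime.

Section 2 introduces the denoiser classes and their excess risks. Section 3 presents the construction, and Section 4 treats convex regularizers. Section 5 compares the bounds with the experiments of [1], and Section 6 concludes. All proofs are in the Appendix.

## 2. Pseudo-contractive denoisers and their excess risk

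For $k\in[-1,1]$, let $\mathcal D_k$ be the set of maps $D:\mathbb R^n\to\mathbb R^n$ whose residual $R=I-D$ satisfies
$$\|D(x)-D(y)\|^2\le\|x-y\|^2+k\|R(x)-R(y)\|^2\qquad\text{for all }x,y.$$
Expanding the square gives the equivalent condition
$$\langle R(x)-R(y),x-y\rangle\ge\frac{1-k}{2}\|R(x)-R(y)\|^2. \tag{2.1}$$
The classes increase with $k$:

- $k=-1$: firmly non-expansive;
- $-1<k<0$: $\frac1{1-k}$-averaged;
- $k=0$: non-expansive;
- $0<k<1$: $k$-strictly pseudo-contractive;
- $k=1$: pseudo-contractive, that is, $R$ is monotone.

For $k<1$, the maps are Lipschitz and the Jacobian spectrum lies in the disk with diameter $[-\frac{1+k}{1-k},1]$. For $k=1$, it lies in the half-plane $\operatorname{Re}z\le1$.

We call $D\in\mathcal D_1$ *conservative* if there is a convex $\phi:\mathbb R^n\to\mathbb R$ with $R(x)\in\partial\phi(x)$ for all $x$. For $C^1$ maps, this means that the Jacobian is symmetric. By Moreau's theorem [17], the conservative members of $\mathcal D_{-1}$ are exactly the maps $\mathrm{Prox}_F$ with $F$ proper, closed and convex.

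Throughout, the clean image $X$ is a random vector in $\mathbb R^n$ with $\mathbb E\|X\|^2<\infty$. We observe $Y_\sigma=X+\sigma Z$, where $Z$ is an independent standard Gaussian vector. For a random vector $W$, write $\|W\|_2=(\mathbb E\|W\|^2)^{1/2}$.

Let $p_\sigma$ be the density of $Y_\sigma$, and put $s_\sigma=-\nabla\log p_\sigma$. Tweedie's formula gives
$$\sigma s_\sigma(Y_\sigma)=\mathbb E[Z\mid Y_\sigma],\qquad \mathbb E[X\mid Y_\sigma]=Y_\sigma-\sigma^2s_\sigma(Y_\sigma).$$
The risk of a denoiser is $\mathcal R_\sigma(D)=\|D(Y_\sigma)-X\|_2^2$, and $M_\sigma$ denotes the MMSE. By orthogonality, the *excess risk* is
$$\mathcal E_\sigma(D)=\mathcal R_\sigma(D)-M_\sigma=\|R(Y_\sigma)-\sigma^2s_\sigma(Y_\sigma)\|_2^2. \tag{2.2}$$
The cost of a constraint is
$$e_k(\sigma)=\inf_{D\in\mathcal D_k}\mathcal E_\sigma(D).$$
We write $e_k^c(\sigma)$ for the infimum over the conservative members of $\mathcal D_k$.

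**Lemma 2.1** (proof in Appendix A). *Let $A:\mathbb R^n\to\mathbb R^n$ be monotone and in $L^2(p_\sigma)$. Then $A$ is an $L^2(p_\sigma)$ limit of smooth Lipschitz monotone maps. If $A$ is a subgradient selection of a convex function, these maps can be chosen to be gradients.*

Thus adding the Lipschitz assumption of [1] does not change $e_1$ or $e_1^c$.

## 3. The proposed denoiser

Suppose that $D_0$ is a denoiser for level $\sigma_0$. An image with noise level $\sigma>\sigma_0$ is an image with level $\sigma_0$ plus extra noise of variance $t=\sigma^2-\sigma_0^2$. We remove the extra noise by a Langevin diffusion driven by $D_0$, and then extrapolate.

> **Algorithm 1** (Langevin transfer).
>
> Given a Lipschitz $D_0\in\mathcal D_1$, levels $0<\sigma_0<\sigma$, and an input $y$:
>
> 1. Set $t=\sigma^2-\sigma_0^2$ and $A=(I-D_0)/\sigma_0^2$.
> 2. With a Brownian motion $W$, solve
> $$dU_\tau=-\Big(A(U_\tau)+\frac{U_\tau-y}{t}\Big)d\tau+\sqrt2\,dW_\tau,\qquad U_0=0. \tag{3.1}$$
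> 3. Set $P(y)=\lim_{\tau\to\infty}\mathbb EU_\tau$.
> 4. Return $D(y)=y-\dfrac{\sigma^2}{t}\big(y-P(y)\big)$.

Equation (3.1) is a PnP Langevin diffusion of the type studied by Laumont et al. [15]. Bounding the effect of a drift error by contraction is also a known technique [16]. The point here is that the mean of the diffusion satisfies a stronger global constraint than $D_0$, even when $D_0$ has no potential.

**Theorem 3.1** (proof in Appendix B). *Let $D_0\in\mathcal D_{k_0}$ be Lipschitz, let $0<\sigma_0<\sigma$, and define $k$ by*
$$(1+k)\sigma^2=(1+k_0)\sigma_0^2 .$$
*Then Algorithm 1 is well defined, $P\in\mathcal D_{-1}$, and $D\in\mathcal D_k$. For every prior with finite second moment,*
$$\mathcal E_\sigma(D)\le\Big(\frac{\sigma}{\sigma_0}\Big)^4\mathcal E_{\sigma_0}(D_0). \tag{3.2}$$
*With $\theta=\sigma_0^2/\sigma^2$, one also has*
$$\sqrt{\mathcal E_\sigma(P)}\le\frac{1-\theta}{\theta}\sqrt{\mathcal E_{\sigma_0}(D_0)}+\theta\sigma\sqrt n . \tag{3.3}$$
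*If $D_0$ is conservative, so are $D$ and $P$.*

Taking $k_0=1$ compares every class with the pseudo-contractive one.

**Corollary 3.2** (proof in Appendix C). *For every prior with finite second moment and every $k\in(-1,1)$,*
$$e_k(\sigma)\le\frac{4}{(1+k)^2}\;e_1\Big(\sigma\sqrt{\tfrac{1+k}{2}}\Big), \tag{3.4}$$
$$\int_0^{\sigma_{\max}}e_k(\sigma)\,d\sigma\le\Big(\frac2{1+k}\Big)^{5/2}\int_0^{\sigma_{\max}}e_1(\sigma)\,d\sigma. \tag{3.5}$$
*If $0<\varepsilon<1$ and $e_1(\sigma_0)\le\varepsilon n\sigma_0^2$ at $\sigma_0=\varepsilon^{1/6}\sigma$, then*
$$e_{-1}(\sigma)\le4\varepsilon^{2/3}n\sigma^2. \tag{3.6}$$
*The same statements hold with $e^c$ in place of $e$ throughout.*

For non-expansive denoisers, (3.4) reads $e_0(\sigma)\le4e_1(\sigma/\sqrt2)$. Inequality (3.5) concerns the squared error with $\sigma$ uniform on $[0,\sigma_{\max}]$, which is the training objective of [1]. Replacing the half-plane by the unit disk multiplies the least excess of that objective by at most $4\sqrt2$.

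The next theorem shows that the form of (3.4) cannot be improved in two natural ways.

**Theorem 3.3** (proof in Appendix D). *Fix $\sigma>0$.*

1. *For $k\in(-1,1)$, the factor $4/(1+k)^2$ in (3.4) cannot be reduced, even for $n=1$.*
2. *For every $k\in[-1,1)$ and every $C>0$, there are a dimension and a prior with $e_k(\sigma)>C\,e_1(\sigma)$.*

**Remark 3.4.** In the example for part 2, both excess risks are very small compared with $n\sigma^2$. We do not know whether $e_1(\sigma)=o(n\sigma^2)$ at a single level implies $e_0(\sigma)=o(n\sigma^2)$ at that same level.

## 4. Conservative denoisers

The MMSE denoiser is a gradient. If it is also close to a firmly non-expansive map, one might expect it to be close to a map with both properties, that is, to a convex proximal operator. This is false.

**Theorem 4.1** (proof in Appendix E). *Let $\rho\in(0,1)$, $\varepsilon>0$ and $\sigma_{\max}>0$. There are a dimension $n$, a compactly supported prior on $\mathbb R^n$, and a maximally monotone operator $\mathcal A$ such that the following hold for every $\sigma\in(0,\sigma_{\max}]$.*

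1. *The firmly non-expansive denoiser $D_\sigma=(I+\sigma\mathcal A)^{-1}$ is nearly optimal:*
$$(\rho-\varepsilon)n\sigma^2\le M_\sigma\le\mathcal R_\sigma(D_\sigma)\le(\rho+\varepsilon)n\sigma^2 .$$
2. *Every conservative pseudo-contractive $D$ satisfies*
$$\mathcal R_\sigma(D)\ge(2\rho-\rho^2-\varepsilon)n\sigma^2 .$$
*This includes $\mathrm{Prox}_F$ for every proper closed convex $F$, which may depend on $\sigma$ and on the prior.*

For $\varepsilon\ll\rho\ll1$, the ratio of the two risks is almost $2$.

The image in the construction has two blocks. The large block is either flat or textured. The small block consists of random signs under a sawtooth envelope, and the parity of the position of the tooth tells which case occurs. A monotone map can separate the positions at a small cost. However, the tooth can be advanced by random steps whose conditional mean is almost zero. Testing a convex function along these steps forces it to shrink the flat and the textured blocks by comparable amounts. Testing convexity along martingales is a classical idea from Banach space geometry [18].

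The loss in Theorem 4.1 is the largest possible. This follows from a short transport argument in the spirit of [22], together with Caffarelli's contraction theorem [19].

**Proposition 4.2** (proof in Appendix F). *Suppose that a prior with finite second moment has $M_\sigma=\rho n\sigma^2$ and $e_1(\sigma)\le\varepsilon n\sigma^2$. Then some proper closed convex $F$ satisfies*
$$\mathcal R_\sigma(\mathrm{Prox}_F)\le(2\rho-\rho^2+4\sqrt\varepsilon)\,n\sigma^2 .$$

To summarize, consider a sequence of priors with finite second moments, in arbitrary dimensions. Call a class of denoisers *lossless* if its least excess risk, divided by the dimension, tends to zero for every $\sigma\in(0,\sigma_{\max}]$.

**Corollary 4.3** (proof in Appendix G). *The classes $\mathcal D_k$, $-1\le k\le1$, are either all lossless or none is. The same holds for their conservative subclasses. There are sequences of priors for which the first group is lossless and the second is not.*

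## 5. Comparison with experiments

We report no new experiments, but the constant in (3.2) is small enough to apply to Table 1 of [1]. This illustration needs three assumptions that we have not verified:

- The reported PSNR values represent mean squared errors under one prior.
- The unconstrained DRUNet attains the MMSE.
- PC-DRUNet is globally pseudo-contractive.

Applying Theorem 3.1 to PC-DRUNet then gives the following losses relative to DRUNet.

| $\sigma_0\to\sigma$ | Reported loss of PC-DRUNet at $\sigma_0$ | $k$ | Bound on the loss of $D$ at $\sigma$ | Reported loss of NE-DRUNet at $\sigma$ |
|---|---|---|---|---|
| $15\to25$ | 0.07 dB | $-0.28$ | 0.32 dB | 1.23 dB |
| $25\to40$ | 0.11 dB | $-0.22$ | 0.44 dB | 1.58 dB |

Since $k<0$, both new denoisers are averaged, and hence non-expansive. So either one of the three assumptions fails, or most of the loss of the non-expansive network NE-DRUNet comes from its architecture and training.

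## 6. Conclusion

Under white Gaussian noise, the size of the Jacobian region can be traded against the noise level, at a cost independent of the prior and the dimension. Over a range $(0,\sigma_{\max}]$, pseudo-contractiveness is asymptotically free exactly when firm non-expansiveness is. Requiring a convex potential as well can still cost almost 3 dB.

These results compare classes of maps. Algorithm 1 is a long-time limit, and it does not show that the new denoiser is a network of the same size as the old one. That question and the one in Remark 3.4 remain open.

## Appendix: Proofs of the lemmas and theorems

We use standard facts on maximally monotone operators, resolvents and Yosida approximations from [10].

### A. Proof of Lemma 2.1

Let $\bar A$ be a maximally monotone extension of $A$. It has full domain and is single-valued almost everywhere [25]. Its Yosida approximations $A_\lambda$ are Lipschitz and monotone, and $\|A_\lambda(y)\|\le\|A(y)\|$. As $\lambda\to0$, they converge pointwise to the element of least norm in $\bar A(y)$. By dominated convergence, $A_\lambda\to A$ in $L^2(p_\sigma)$.

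Mollification preserves monotonicity and approximates a Lipschitz map uniformly. If $\bar A=\partial\phi$, then $A_\lambda$ is the gradient of a Moreau envelope, and its mollification is again a gradient. ∎

### B. Proof of Theorem 3.1

By (2.1), the map $A$ satisfies
$$\langle A(x)-A(x'),x-x'\rangle\ge\lambda_0\|A(x)-A(x')\|^2,\qquad \lambda_0=\tfrac12(1-k_0)\sigma_0^2\ge0 .$$

**Step 1: the limit exists.** The map $x\mapsto A(x)+(x-y)/t$ is Lipschitz and $1/t$-strongly monotone. Hence (3.1) has a unique solution, and Itô's formula gives $\sup_\tau\mathbb E\|U_\tau\|^2<\infty$. Two solutions with the same $y$ and the same Brownian motion approach each other at rate $e^{-\tau/t}$. By the Markov property,
$$\|\mathbb EU_{\tau+\tau'}-\mathbb EU_\tau\|\le e^{-\tau/t}\,\mathbb E\|U_{\tau'}\| .$$
So $P(y)$ exists. Put $B=(I-P)/t$, so that $D=I-\sigma^2B$. Integrating (3.1) and taking expectations shows that
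$$\frac1S\int_0^S\mathbb EA(U_\tau)\,d\tau\longrightarrow B(y)\qquad(S\to\infty). \tag{B.1}$$

**Step 2: the constraint.** Let $U,U'$ solve (3.1) for inputs $y,y'$ with the same Brownian motion. Put $\Delta=U-U'$, $\Gamma=A(U)-A(U')$ and $\delta=y-y'$. The noise cancels in $\Delta$, and therefore
$$\frac12\frac d{d\tau}\|\Delta\|^2\le-\lambda_0\|\Gamma\|^2-\frac{\|\Delta\|^2-\langle\delta,\Delta\rangle}{t}.$$
Let a bar denote $S^{-1}\mathbb E\int_0^S$. Since $\Delta_0=0$, integration and Jensen's inequality give
$$\lambda_0\|\bar\Gamma\|^2+\frac1t\langle\bar\Delta-\delta,\bar\Delta\rangle\le0 .$$
Put $\beta=B(y)-B(y')$. As $S\to\infty$, we have $\bar\Delta\to\delta-t\beta$, and $\bar\Gamma\to\beta$ by (B.1). Thus
$$\langle\beta,\delta\rangle\ge(\lambda_0+t)\|\beta\|^2 .$$
Now $\lambda_0+t=\frac12(1-k)\sigma^2$. By (2.1), $D=I-\sigma^2B$ belongs to $\mathcal D_k$, and $P=I-tB$ belongs to $\mathcal D_{-1}$.

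**Step 3: the error.** Write $s_0=s_{\sigma_0}$, and realize $Y_\sigma$ as $Y_{\sigma_0}+\sqrt t\,Z'$ with an independent standard Gaussian $Z'$. The conditional law of $Y_{\sigma_0}$ given $Y_\sigma=y$ is
$$\pi_y(dx)\propto p_{\sigma_0}(x)\,e^{-\|x-y\|^2/(2t)}dx .$$
By Tweedie's formula, its mean is $y-ts_\sigma(y)$.

The function $\frac12\|x\|^2+\sigma_0^2\log p_{\sigma_0}(x)$ is a multiple of a log-Laplace transform, so it is smooth and convex. It is bounded above by a quadratic, because $p_{\sigma_0}$ is bounded. Its gradient therefore has at most linear growth, and so does $s_0$. Consequently the Langevin equation
$$dV_\tau=-\Big(s_0(V_\tau)+\frac{V_\tau-y}{t}\Big)d\tau+\sqrt2\,dW_\tau$$
has a unique non-explosive solution, and $\pi_y$ is invariant for it [23].

Start this equation from $V_0\sim\pi_y$, independent of $W$, and use the same $W$ as in (3.1). By monotonicity of $A$, for almost every $\tau$,
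$$\frac d{d\tau}\|U_\tau-V_\tau\|\le-\frac1t\|U_\tau-V_\tau\|+\|(A-s_0)(V_\tau)\| .$$
Since $V_\tau\sim\pi_y$, Grönwall's inequality gives
$$\mathbb E\|U_\tau-V_\tau\|\le e^{-\tau/t}\,\mathbb E\|V_0\|+t\int\|A-s_0\|\,d\pi_y .$$
Let $\tau\to\infty$ and divide by $t$:
$$\|B(y)-s_\sigma(y)\|\le\mathbb E\big[\|(A-s_0)(Y_{\sigma_0})\|\;\big|\;Y_\sigma=y\big].$$
Jensen's inequality and (2.2) now yield
$$\|(B-s_\sigma)(Y_\sigma)\|_2\le\|(A-s_0)(Y_{\sigma_0})\|_2=\sigma_0^{-2}\sqrt{\mathcal E_{\sigma_0}(D_0)} .$$
Multiplying by $\sigma^2$ and squaring proves (3.2).

For (3.3), write $tB-\sigma^2s_\sigma=t(B-s_\sigma)-\sigma_0^2s_\sigma$ and use $\|s_\sigma(Y_\sigma)\|_2\le\sqrt n/\sigma$.

**Step 4: the conservative case.** If $A=\nabla\phi$, then (3.1) has an invariant density proportional to $e^{-\phi(x)-\|x-y\|^2/(2t)}$. By the contraction in Step 1, its mean is $P(y)$. Hence
$$B(y)=-\nabla_y\log\int e^{-\phi(x)-\|x-y\|^2/(2t)}dx .$$
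So $B$ is a monotone gradient, and $D$ and $P$ are conservative. ∎

### C. Proof of Corollary 3.2

By Lemma 2.1, we may take infima over $D_0$ in Theorem 3.1. Since the classes are nested, $e_k(\sigma)/\sigma^4$ is nonincreasing in $\sigma$ for each $k\in[-1,1]$. In particular, $e_k$ is measurable.

Put $c=\sqrt{(1+k)/2}$. Taking $k_0=1$ and $\sigma_0=c\sigma$ gives $e_k(\sigma)\le c^{-4}e_1(c\sigma)$, which is (3.4). Integrating and substituting $\sigma'=c\sigma$ gives (3.5).

For (3.6), take $\theta=\varepsilon^{1/3}$ in (3.3):
$$\sqrt{e_{-1}(\sigma)}\le\big(\sqrt{\varepsilon/\theta}+\theta\big)\sigma\sqrt n=2\varepsilon^{1/3}\sigma\sqrt n .$$
Every step preserves conservativeness. ∎

### D. Proof of Theorem 3.3

**Part 1.** Let $X_0$ have law $\frac12\mathcal N(-2,1)+\frac12\mathcal N(2,1)$, and let $H(\tau)=e_1(\tau)/\tau^4$ for this prior. By Appendix C, $H$ is nonincreasing.

Taking $D=I$ bounds $H(\tau)$ by the Fisher information of $X_0+\tau Z$, which is at most $1$. Also $H(1)>0$, because $s_1(y)=y/2-\tanh y$ decreases near $0$ and the nondecreasing functions form a closed set in $L^2(p_1)$. So $H$ has a finite positive limit at $0$.

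For $X=LX_0$, scaling gives $e_1(\sigma)=\sigma^4L^{-2}H(\sigma/L)$. With $c$ as in Appendix C,
$$\frac{e_k(\sigma)}{e_1(c\sigma)}\ge\frac{e_1(\sigma)}{e_1(c\sigma)}\longrightarrow c^{-4}\qquad(L\to\infty).$$

**Part 2.** By scaling, assume $\sigma=1$. Put $\lambda=(1-k)/2\in(0,1]$, fix $\nu\ge20/\lambda$, and let $\delta=e^{-\nu^2}$. Define
$$\mu_0=\mathcal N(0,1),\qquad \mu_1(dx)=(1+\sin2\nu x)\,\mu_0(dx).$$
Adding unit noise turns these into the density $q_0$ of $\mathcal N(0,2)$ and the density $q_1=(1+\delta\sin\nu y)q_0$. Let
$$f=\log(1+\delta\sin\nu y),\qquad u_0=y^2/4,\qquad u_1=u_0-f .$$
Both $u_0$ and $u_1$ are convex, since $|f''|\le4\delta\nu^2\le\frac12$. The bounds $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$, and $\int\cos^2(\nu y)\,q_0\ge\frac12$, give
$$\int fq_0\ge-\delta^2,\qquad\int fq_1\le\delta^2,\qquad\int (f')^2q_1\ge\frac{\delta^2\nu^2}4. \tag{D.1}$$

Let $j\in\{0,1\}$ be uniform. Given $j$, let $X\in\mathbb R^{d+1}$ have its first $d$ coordinates independent with law $\mu_j$, and last coordinate $(2j-1)\sqrt d$. Put
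$$S=\mathbb E[Z\mid Y,j]=\big(u_j'(Y_1),\dots,u_j'(Y_d),Z_{d+1}\big),$$
where $Y=X+Z$ and subscripts now denote coordinates.

We let $d\to\infty$ with $\nu$ fixed. The sign of $Y_{d+1}$ determines $j$ with probability tending to $1$, and $f'$ is bounded. Hence $\|S-\mathbb E[S\mid Y]\|_2^2=o(d)$. By orthogonality, uniformly in $D=I-R$,
$$\mathcal E_1(D)=\|R(Y)-S\|_2^2-o(d). \tag{D.2}$$

*Upper bound for $e_1$.* Consider the convex function
$$\phi(y)=\max_{l\in\{0,1\}}\Big\{\sum_{i\le d}u_l(y_i)+(2l-1)\delta^2\sqrt d\,y_{d+1}\Big\},$$
and let $R(y)$ be the gradient of a maximizing branch. The branch $l=1$ minus the branch $l=0$ equals $2\delta^2\sqrt d\,y_{d+1}-\sum_{i\le d}f(y_i)$. By (D.1) and the law of large numbers, the maximizer at $Y$ is $l=j$ with probability tending to $1$. Thus
$$e_1(1)\le\delta^4d+o(d).$$

*Lower bound for $e_k$.* Let $D\in\mathcal D_k$, and write $\|R(Y)-S\|_2=\gamma\sqrt d$. Talagrand's inequality [24] for $\mathcal N(0,2)$ states that $W_2^2(q_0,q_1)\le4\,\mathrm{KL}(q_1\|q_0)$. By (D.1), the right side is at most $4\delta^2$.

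Couple the observations for $j=0$ and $j=1$ optimally in each of the first $d$ coordinates, and use the same $Z_{d+1}$. Let $\Delta$ denote the difference between the two cases, and write $\|\Delta S\|_2=\Sigma\sqrt d$. By (D.1) and $|f'|\le2\delta\nu$,
$$\delta(\nu/2-1)\le\Sigma\le1 .$$
The last coordinate of $\Delta S$ is zero, so $\mathbb E\langle\Delta S,\Delta Y\rangle\le2\delta\Sigma d$. We also have $\|\Delta Y\|_2\le3\sqrt d$ and $\|\Delta R-\Delta S\|_2\le2\gamma\sqrt d$. Taking expectations in (2.1) gives
$$\lambda(\Sigma^2-4\gamma)\le\frac{\lambda\|\Delta R\|_2^2}{d}\le2\delta\Sigma+6\gamma .$$
Hence $10\gamma\ge\Sigma(\lambda\Sigma-2\delta)\ge\lambda\delta^2\nu^2/10$. By (D.2),
$$e_k(1)\ge10^{-4}\lambda^2\nu^4\delta^4d-o(d).$$
Choosing first $\nu$ and then $d$ large proves the claim. ∎

### E. Proof of Theorem 4.1

We first describe the sawtooth. Let $N$ be even, and let $[i]\in\{0,\dots,N-1\}$ be the residue of $i$ modulo $N$. For $j\in\mathbb Z_N$ and $\omega\in\{\pm1\}^N$, define vectors in $\mathbb R^N$ by
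$$b(j,\omega)_i=\Big(1-\frac{[j-i]}N\Big)\omega_i,\qquad a(j,\omega)=\omega_j\mathbf e_j ,$$
where $\mathbf e_j$ is a coordinate vector.

**Lemma E.1.** *For all $j,j',\omega,\omega'$,*
$$\langle a(j,\omega)-a(j',\omega'),\,b(j,\omega)-b(j',\omega')\rangle\ge\mathbf 1_{j\ne j'}. \tag{E.1}$$
*If $\omega'$ is obtained from $\omega$ by replacing coordinate $j+1$ with a sign $\zeta$, then*
$$b(j+1,\omega')-b(j,\omega)=\zeta\,\mathbf e_{j+1}-\omega/N. \tag{E.2}$$

*Proof.* The left side of (E.1) equals $2-\omega_jb(j',\omega')_j-\omega'_{j'}b(j,\omega)_{j'}$. This is at least $([j'-j]+[j-j'])/N=\mathbf 1_{j\ne j'}$.

In (E.2), each coordinate $i\ne j+1$ changes by $-\omega_i/N$. Coordinate $j+1$ changes from $\omega_{j+1}/N$ to $\zeta$. ∎

We now prove the theorem. By scaling, assume $\sigma_{\max}=1$.

**Step 1: the prior.** Fix $\eta\in(0,1)$. Choose a pair $(\xi_1,G_1)$ such that $G_1$ is standard normal, $|\xi_1|\le\kappa$ for some $\kappa$, $\mathbb E(\xi_1-G_1)^2\le\eta^2$, and $\xi_1$ has finite Fisher information $J$. For example, truncate $G_1$ and add a small multiple of an independent variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then choose, in this order,
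$$h=\frac{\max(2,\sqrt J)}{\eta},\qquad N\ge\frac{4(\kappa+1)^2}{\eta^4}\text{ even},\qquad d\ge\frac{N+2}{\eta^2},\qquad L=\frac{2(h\kappa+2)\sqrt d}{\eta}.$$
Let $(\xi,G)$ consist of $d$ independent copies of $(\xi_1,G_1)$.

Independently, let $\omega$ be uniform. Let $j$ be even with probability $\rho$ and uniform given its parity. Put $n=d+N$ and
$$X=(X',X''),\qquad X'=h\xi\,\mathbf 1_{j\text{ even}},\qquad X''=L\,b(j,\omega).$$
From now on, primes denote the two blocks of a vector in $\mathbb R^d\times\mathbb R^N$.

**Step 2: a firmly non-expansive denoiser.** Consider all pairs
$$u=(u',L\,b(j,\omega)),\qquad g=(g',\eta\sqrt d\,a(j,\omega))$$
of the following two types:

- $j$ is even, $\|u'\|\le(h\kappa+2)\sqrt d$, and $g'=0$;
- $j$ is odd, $u'=0$, and $\|g'\|\le2\sqrt d$.

This set is monotone. For two pairs of the same type, the first block contributes $0$ to $\langle\Delta u,\Delta g\rangle$, and the second contributes at least $0$ by (E.1). For different types, the first block contributes at least $-2(h\kappa+2)d$, and the second at least $L\eta\sqrt d=2(h\kappa+2)d$.

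Let $\mathcal A$ be a maximally monotone extension. Then $D_\sigma=(I+\sigma\mathcal A)^{-1}$ is defined everywhere and firmly non-expansive, and $D_\sigma(u+\sigma g)=u$ for each pair above.

Let $\tilde Z$ be the projection of $Z'$ onto the ball of radius $2\sqrt d$. Then
$$\|Z'-\tilde Z\|_2^2\le\mathbb E(\|Z'\|-\sqrt d)^2\le2 .$$
Take the pair with the true $(j,\omega)$, choosing $u'=X'+\sigma\tilde Z$ if $j$ is even and $g'=\tilde Z$ if $j$ is odd. This gives
$$\|u-X\|_2\le\sigma\sqrt{\rho d},\qquad\|Y_\sigma-u-\sigma g\|_2\le\sigma\big(\sqrt{N+2}+\eta\sqrt d\big)\le2\eta\sigma\sqrt d .$$
Since $D_\sigma$ is non-expansive,
$$\mathcal R_\sigma(D_\sigma)\le(\sqrt\rho+2\eta)^2d\sigma^2. \tag{E.3}$$

**Step 3: the error on textured images.** Realize the observation conditional on odd and on even $j$ as
$$Y^o=\big(\sigma G,\;Lb(j^o,\omega)+\sigma Z''\big),\qquad Y^e=\big(h\xi+\sigma Z',\;Lb(j^e,\omega)+\sigma Z''\big).$$
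Here $j^o$ and $j^e$ are uniform among the odd and the even residues, and $(\xi,G),Z',Z'',\omega,j^o,j^e$ are independent.

The score of a sum of independent vectors is the conditional expectation of the score of either summand. Applied to $h\xi+\sigma Z'$, this gives
$$\|\mathbb E[Z'\mid Y^e]\|_2\le\sigma\sqrt{dJ}/h\le\eta\sqrt d .$$
Let $D=I-R$ be any denoiser of finite risk, and write $\|R'(Y^e)\|_2=r\sigma\sqrt d$. Expanding the square gives
$$\|R'(Y^e)-\sigma Z'\|_2^2\ge(1-2\eta r+r^2)\,d\sigma^2. \tag{E.4}$$
In particular,
$$M_\sigma\ge\rho(1-\eta^2)d\sigma^2. \tag{E.5}$$

**Step 4: conservative denoisers.** Let $R(y)\in\partial\phi(y)$ with $\phi$ convex, and put $C=2/\sqrt{\min(\rho,1-\rho)}$. We claim that
$$\mathcal R_\sigma(D)\ge(2\rho-\rho^2-5C\eta)\,d\sigma^2. \tag{E.6}$$
We may assume $\mathcal R_\sigma(D)\le d\sigma^2$. Since $N\le d$, this implies
$$\|R(Y^o)\|_2,\ \|R(Y^e)\|_2\le C\sigma\sqrt d. \tag{E.7}$$
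Both $\phi(Y^o)$ and $\phi(Y^e)$ are integrable, because $\langle R(0),y\rangle\le\phi(y)-\phi(0)\le\langle R(y),y\rangle$.

Put $Q=h\xi+\sigma Z'-\sigma G$, and let $\zeta$ be an independent fair sign. By (E.2),
$$Y^o+\big(Q,\;L\zeta\,\mathbf e_{j^o+1}-L\omega/N\big)\ \text{ has the law of }Y^e,$$
$$Y^e+\big(-Q,\;L\zeta\,\mathbf e_{j^e+1}-L\omega/N\big)\ \text{ has the law of }Y^o.$$
Apply the subgradient inequality at $Y^o$ in the first line and at $Y^e$ in the second. Take expectations and add. The values of $\phi$ cancel, and the terms containing $\zeta$ have mean zero. Since $\|\omega/N\|=N^{-1/2}$, (E.7) and the choice of $N$ give
$$\mathbb E\langle R'(Y^o)-R'(Y^e),Q\rangle\le\frac{2C\sigma\sqrt d\,L}{\sqrt N}\le2C\eta h\sigma d .$$
Moreover, $\|Q/h-G\|_2\le2\eta\sqrt d$. Using (E.7) again,
$$\mathbb E\langle R'(Y^o),G\rangle-\mathbb E\langle R'(Y^e),G\rangle\le6C\eta\sigma d .$$

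Write $\|R'(Y^o)-\sigma G\|_2=q\sigma\sqrt d$. The first expectation above is at least $(1-q)\sigma d$, and the second is at most $r\sigma d$. Hence
$$q+r\ge1-6C\eta .$$
By (E.4), the bound $r\le C$, and the Cauchy–Schwarz inequality,
$$\frac{\mathcal R_\sigma(D)}{d\sigma^2}\ge(1-\rho)q^2+\rho r^2+\rho-2C\eta\ge\rho(1-\rho)(q+r)^2+\rho-2C\eta .$$
Since $(q+r)^2\ge1-12C\eta$ and $\rho(1-\rho)\le\frac14$, this proves (E.6).

Finally, $d\le n\le(1+\eta^2)d$, and neither the prior nor $\mathcal A$ depends on $\sigma$. The theorem follows from (E.3), (E.5) and (E.6) for small $\eta$. ∎

### F. Proof of Proposition 4.2

By scaling, assume $\sigma=1$, and drop the subscript. The density $p$ is smooth and positive, and
$$-\nabla^2\log p(y)=I-\operatorname{Cov}(X\mid Y=y)\preceq I .$$
Let $T$ be the Brenier map from $p$ to the standard Gaussian law. This is the gradient of a convex function for which $G=T(Y)$ is standard Gaussian [26]. We use two published facts.

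- If the source density satisfies $-\nabla^2\log p\preceq I$ and the target is standard Gaussian, then $T$ is $1$-Lipschitz [19], [20, Theorem 1].
- If both densities are smooth and positive on $\mathbb R^n$, then $T$ is a smooth diffeomorphism [21].

Thus $T^{-1}$ has a symmetric Jacobian with $\nabla T^{-1}\succeq I$.

Let $A$ be smooth, Lipschitz and monotone. The symmetric part of $\nabla A$ is positive semidefinite, so
$$\operatorname{div}(A\circ T^{-1})\ge(\operatorname{div}A)\circ T^{-1}.$$
For a smooth compactly supported $\chi\ge0$, Gaussian integration by parts gives
$$\mathbb E\big[\chi(G)\langle A(Y),G\rangle-\langle\nabla\chi(G),A(Y)\rangle\big]\ge\mathbb E\big[\chi(G)\operatorname{div}A(Y)\big].$$
Let $\chi\uparrow1$ with $\nabla\chi\to0$ uniformly. Since $\mathbb E\operatorname{div}A(Y)=\mathbb E\langle A(Y),s(Y)\rangle$, we obtain
$$\mathbb E\langle A(Y),T(Y)-s(Y)\rangle\ge0 .$$

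By Lemma 2.1 and (2.2), the infimum of $\|(A-s)(Y)\|_2$ over such $A$ is at most $\sqrt{\varepsilon n}$. Also $\|(T-s)(Y)\|_2\le2\sqrt n$ and $\|s(Y)\|_2^2=(1-\rho)n$. Therefore
$$c:=\frac1n\mathbb E\langle T(Y),s(Y)\rangle\ge1-\rho-2\sqrt\varepsilon .$$
Since $c=n^{-1}\mathbb E\operatorname{div}T(Y)\in[0,1]$, the map $I-cT$ is conservative and firmly non-expansive. So it equals $\mathrm{Prox}_F$ for a proper closed convex $F$. Its risk is
$$\|Z-cT(Y)\|_2^2=n(1-c^2)\le n\big(2\rho-\rho^2+4\sqrt\varepsilon\big).\qquad∎$$

### G. Proof of Corollary 4.3

Suppose that some $\mathcal D_k$ is lossless. Then so is $\mathcal D_1$. By (3.3) and Lemma 2.1,
$$\limsup\frac{e_{-1}(\sigma)}{n\sigma^2}\le\theta^2$$
for every $\theta\in(0,1)$ and $\sigma\le\sigma_{\max}$. Letting $\theta\to0$ shows that $\mathcal D_{-1}$ is lossless, and hence so is every $\mathcal D_k$. The conservative case is identical.

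For the last statement, apply Theorem 4.1 with $\rho=\frac12$ and $\varepsilon\to0$. ∎
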